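\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mon}{\mathbf{m}}
\newcommand{\ex}{\mathrm{e}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Differentiable Heterogeneous Deep Sets:\\ Sharp Bounds on the Latent Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many latent coordinates a heterogeneous deep set needs to represent all smooth invariant functions when its encoders are Lipschitz and its decoder is differentiable. The representation theorem of Shi et al.\ treats scalar states and provides only a continuous decoder. For $K\ge2$ types, with $M_k$ neighbors of type $k$ and states in $\R^d$, we prove that a decoder with a Lipschitz gradient requires exactly $B=\sum_k[\binom{M_k+d}{d}-1]$ coordinates, even if the encoders are tailored to the target. In contrast, $12d\sum_kM_k^3$ coordinates suffice for $C^1$ encoders and a $C^1$ decoder. We also find the transition between these regimes. If the gradient of the decoder must be $\beta$-H\"older, then for every fixed $d\ge3$ the least latent dimension is $(\beta^d+o(1))B$ as the groups grow. Our encoders do not depend on the target, and they also represent every continuous invariant function.
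\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{obots} that fly close together disturb one another, and a model of this disturbance must accept neighbors of several types in no particular order. For this purpose, Shi, H\"onig, Shi, Yue, and Chung~\cite{shi} introduced the \emph{heterogeneous deep set}
\begin{equation}
h(x)=\rho\Bigl(\sum_{k=1}^K\sum_{i=1}^{M_k}\phi_k(x^{(k)}_i)\Bigr).
\label{eq:model}
\end{equation}
Each neighbor of type $k$ is sent to $\R^H$ by an \emph{encoder} $\phi_k$, and a \emph{decoder} $\rho$ reads the sum. We call $H$ the \emph{latent dimension}. Their representation theorem~\cite[Theorem~4]{shi} concerns scalar states. It says that $h$ is continuous and invariant under permutations within each type exactly when it has the form~\eqref{eq:model} with continuous maps and $H=K+\sum_kM_k$.

Two features of the application lie outside this theorem. The state of a neighbor is a vector in $\R^d$, with $d=6$ in~\cite{shi}. Moreover, continuity is not enough: the networks are trained under a Lipschitz bound, and the planner linearizes the learned force. To our knowledge, the only available way to combine Lipschitz encoders with a differentiable decoder is to pool all monomials of degree at most $M_k$. This takes
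\begin{equation}
B=\sum_{k=1}^Kb(M_k),\qquad b(p)=\binom{p+d}{d}-1
\label{eq:B}
\end{equation}
coordinates, and $b(M_k)$ is exponential in $\min(M_k,d)$.

We show that the regularity of $\nabla\rho$ decides how much of this cost is necessary. Suppose that the encoders are Lipschitz and that $\nabla\rho$ is $\beta$-H\"older. Then the cost of type $k$ is essentially the number of monomials of degree at most $\beta M_k$. In particular, the least latent dimension is exactly $B$ for $C^2$ representations with $K\ge2$, but only polynomial in $d$ and the $M_k$ for $C^1$ representations. For fixed $d\ge3$ and large groups it is $(\beta^d+o(1))B$. Corollary~\ref{cor:main} collects these statements.

For the upper bound, we regard $\nabla\rho$ as a rule that interpolates gradients at the neighbors. The rule must remain H\"older continuous when neighbors collide. We interpolate with polynomials at only about a fraction $\beta$ of the neighbors, and remove the remaining error, one scale at a time, with powers of rough ridge functions. Whitney's extension theorem then supplies the decoder.

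For the lower bound, we move neighbors to a common point one at a time. Each arrival forces the interpolation error to vanish there to an additional order $\beta$. A parameter count, in which two types move independently, turns this into a bound for a single scalar target.

\section{Related Work}

Deep sets are due to Zaheer et al.~\cite{zaheer}. Functions of several typed sets were approximated in~\cite{pine} and represented exactly, for scalar states, in~\cite{shi}. For one type with $n$ elements and continuous maps, dimension $n$ is necessary and sufficient when $d=1$~\cite{wagstaff}. For general $d$, dimension $2nd+1$ is sufficient~\cite{dym,amir}, and $d(n-1)$ is necessary even for approximation~\cite{syed}. These constructions do not provide a differentiable decoder.

Pooling all $b(n)$ monomials represents continuous targets with a continuous decoder~\cite{chen,tabaghi}, and smooth targets with a smooth decoder~\cite{weyl,schwarz}. Chen, Chen, and Lu~\cite{chen} show that this decoder can be less regular than a finitely differentiable target. Relatedly, sum pooling with an encoder that is differentiable somewhere is never bi-Lipschitz~\cite{amir}, and its H\"older stability is studied in~\cite{davidson}.

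The closest lower bound is that of Zweig and Bruna~\cite{zweig}. For complex inputs and analytic activations, they prove that approximation requires a latent dimension exponential in $\min(d,\sqrt n)$, up to a polynomial factor. Our lower bound concerns exact representation. It holds for real inputs under weak regularity assumptions, and it reaches the exact value $B$.

Our construction borrows several classical ideas. Interpolation that remains continuous as nodes collide goes back to Kergin~\cite{kergin}, and its reduction to one variable through ridge functions appears in~\cite{cms}. Lemma~\ref{lem:features} is a ridge version of Assouad's snowflake embedding~\cite{assouad}. The net arguments for random maps follow the pattern of~\cite{hunt}.

We strengthen~\cite[Theorem~4]{shi} in three ways. i) We obtain exact representations of vector states with $C^1$ encoders and decoders in polynomial dimension. ii) We determine the least dimension of $C^r$ representations exactly for all $r\ge2$ and $K\ge2$. iii) We give asymptotically matching bounds for the H\"older classes between $C^1$ and $C^2$.

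\section{Problem Statement}

This section defines the quantity that we study and records the classical results that we use.

\subsection{Latent Dimension}

States lie in $I=[0,1]^d$. A configuration is $x=(x^{(1)},\dots,x^{(K)})$ with $x^{(k)}\in I^{M_k}$ and $M_k\ge1$. As in~\cite{shi}, a real function $h$ of $x$ is \emph{$K$-group permutation-invariant}, or simply \emph{invariant}, if permuting the entries of any $x^{(k)}$ does not change it. We call $h$ \emph{smooth} if it is the restriction of a $C^\infty$ function on the whole Euclidean space. For $0<\beta\le1$, the class $C^{1,\beta}$ consists of the $C^1$ maps whose derivative is $\beta$-H\"older on bounded sets. We put $C^{1,0}=C^1$.

\begin{definition}[least latent dimension]
For $0\le\beta\le1$, let $H_\beta$ be the least $H$ such that every smooth invariant $h$ has the form~\eqref{eq:model} with Lipschitz encoders $\phi_k:I\to\R^H$ and a decoder $\rho\in C^{1,\beta}(\R^H)$. Both the encoders and the decoder may depend on $h$.
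\end{definition}

We write $|\cdot|$ for the Euclidean norm. For $x,x'\in I^n$, let
\[
\|x-x'\|=\max_i|x_i-x_i'|,\quad \dist(x,x')=\min_\pi\|x-\pi x'\|,
\]
where $\pi$ ranges over permutations. Constants implied by $\lesssim$ may depend on all fixed data, but never on the points or on the scale.

\subsection{Classical Tools}
\label{sec:tools}

Let $\mon_p(y)\in\R^{b(p)}$ list the monomials in $y\in\R^d$ of degrees $1,\dots,p$, and let
\[
P(x)=\Bigl(\sum_{i=1}^{M_k}\mon_{M_k}(x^{(k)}_i)\Bigr)_{k=1}^K\in\R^B .
\]
The entries of $P$ generate the algebra of invariant polynomials~\cite{weyl}. In particular, $P(x)$ determines $x$ up to permutations within each type. Schwarz's theorem~\cite{schwarz} states that a $C^\infty$ function invariant under a linear action of a compact Lie group is a $C^\infty$ function of any finite set of generators of the invariant polynomials. After averaging an extension of $h$ over the permutations, we conclude that every smooth invariant $h$ satisfies
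\begin{equation}
h=G\circ P\quad\text{for some }G\in C^\infty(\R^B).
\label{eq:schwarz}
\end{equation}

We also use Whitney's extension theorem~\cite[Ch.~VI]{stein}. Let $Z\subset\R^H$ be compact and $0<\beta\le1$. Suppose that $\rho_0:Z\to\R$ and $\rho_1:Z\to\R^H$ satisfy, for all $z,z'\in Z$,
\begin{equation}
\begin{aligned}
|\rho_1(z')-\rho_1(z)|&\lesssim|z'-z|^\beta,\\
|\rho_0(z')-\rho_0(z)-\rho_1(z)\cdot(z'-z)|&\lesssim|z'-z|^{1+\beta}.
\end{aligned}
\label{eq:whitney}
\end{equation}
Then $\rho_0$ extends to a function in $C^{1,\beta}(\R^H)$.

\section{Differentiable Representations}

We begin with one type with $n$ neighbors, and afterwards combine the types. The cost of one type will be at most $c_\beta(n)$, defined as the minimum of $b(n)$ and the numbers
\begin{equation}
b(p)+\frac{3n^4d}{p(n-p)}+\frac{10n^2d}{p-\beta n}
\label{eq:cost}
\end{equation}
over the integers $p$ with $\beta n<p<n$. The three terms in~\eqref{eq:cost} correspond to three blocks of the encoder.

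\subsection{Homogeneous Representation}

Fix an integer $0<p<n$, and set
\[
\theta=\frac pn,\qquad Q=\Bigl\lfloor\frac{3nd}{\theta(1-\theta)}\Bigr\rfloor .
\]
For $1\le q\le Q$, let $\omega_q=(1,q,\dots,q^{d-1})$. Any $d$ of these integer vectors form a basis of $\R^d$. The first lemma provides rough ridge functions that separate any one neighbor from all the others.

\begin{lemma}\label{lem:features}
There are $\theta$-H\"older functions $w_1,\dots,w_Q:\R\to\R$ and $\kappa>0$ such that the functions $\zeta_q(y)=w_q(\omega_q\cdot y)$ have the following property. For every $x\in I^n$ and every $i$, at least $d$ indices $q$ satisfy
\[
|\zeta_q(x_j)-\zeta_q(x_i)|\ge\kappa|x_j-x_i|^\theta\quad\text{for all }j.
\]
\end{lemma}

\begin{proof}
Let $\varepsilon>0$ be small. Implied constants in this proof do not depend on $\varepsilon$. Put $\ex(s)=\exp(2\pi\mathrm{i}s)$, $R=2\sqrt d\max_q|\omega_q|$, and
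\[
m_1=\Bigl\lceil\frac{\log_2(1/\varepsilon)}{1-\theta}\Bigr\rceil,\qquad
m_2=\Bigl\lceil\frac{\log_2(1/\varepsilon)}{\theta}\Bigr\rceil .
\]
Choose $u_{q,l}$ uniformly in the complex unit disc, periodic in $l$ with period $m_1+m_2+1$ and otherwise independent. Define
\[
w_q(s)=\sum_{l\ge0}2^{-\theta l}\re\bigl[u_{q,l}\,\ex(2^ls/R)\bigr].
\]
Term $l$ has size $\lesssim2^{-\theta l}$ and Lipschitz constant $\lesssim2^{(1-\theta)l}$, so $w_q$ is $\theta$-H\"older.

For distinct $y,y'\in I$, choose $j\ge0$ with $\sqrt d/2<2^j|y'-y|\le\sqrt d$. Put $Y=2^jy/R$ and $V=2^j(y'-y)/R$. Then $V$ lies in a fixed compact annulus $\mathcal A$ on which $|\omega_q\cdot V|\le1/2$. The increment $2^{\theta j}(\zeta_q(y')-\zeta_q(y))$ equals
\[
\sum_{l\ge-j}2^{-\theta l}\re\bigl[u_{q,j+l}\,\ex(2^l\omega_q\cdot Y)\bigl(\ex(2^l\omega_q\cdot V)-1\bigr)\bigr].
\]
Let $S_{q,j}(Y,V)$ be the part of this sum with $-m_1\le l\le m_2$. Term $l$ has size $\lesssim\min(2^{-\theta l},2^{(1-\theta)l})$, so the omitted part is $\lesssim\varepsilon$. As above, $S_{q,j}$ is $\theta$-H\"older with a bounded constant. It has period $2^{m_1}$ in each coordinate of $Y$. It depends on $j$ only through $\min(j,m_1)$ and the residue of $j$ modulo $m_1+m_2+1$, so only $\lesssim\log(1/\varepsilon)$ values of $j$ need to be considered.

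Take an $\varepsilon^{1/\theta}$-net of $[0,2^{m_1}]^d\times\mathcal A$ with $\lesssim\varepsilon^{-d/(1-\theta)-2d/\theta}$ points. Truncating the sum and moving to the net change an increment by at most $C\varepsilon$, for a constant $C$.

By compactness, at every $V\in\mathcal A$ all but $d-1$ indices $q$ satisfy $|\omega_q\cdot V|\gtrsim1$. For such $q$, the term $l=0$ of $S_{q,j}$ has a bounded density and is independent of the other terms. Hence $|S_{q,j}|\le(C+1)\varepsilon$ has probability $\lesssim\varepsilon$, independently over $q$. Let $N=\lceil2d/(\theta(1-\theta))\rceil$. The probability that this happens for $N$ such indices, at some net point and for some $j$, is
\[
\lesssim\log(1/\varepsilon)\,\varepsilon^{N-d/(1-\theta)-2d/\theta}.
\]
This is less than $1$ for small $\varepsilon$. Fix such an $\varepsilon$ and an outcome outside this event.

With $\kappa=\varepsilon d^{-\theta/2}$, every pair $y,y'$ now satisfies $|\zeta_q(y')-\zeta_q(y)|\ge\kappa|y'-y|^\theta$ with at most $N+d-2\le3d/(\theta(1-\theta))$ exceptional indices. Removing the exceptions for $n-1$ pairs leaves at least $3d/(\theta(1-\theta))-1\ge d$ indices.
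\end{proof}

Define $U:I\to\R^{nQ}$ by
\[
U_{q,m}(y)=\int_0^{\omega_q\cdot y}w_q(s)^m\,ds,\quad 1\le q\le Q,\ 0\le m<n .
\]
Then $\nabla U_{q,m}=\zeta_q^m\omega_q$, so $U\in C^{1,\theta}$. We next use these gradients to interpolate data that vary at a single scale $\delta$. The admissible size of the data at $x_i$ is
\[
\Omega_{\delta,i}(x)=\prod_{j=1}^n(\delta+|x_i-x_j|)^\theta .
\]

\begin{lemma}\label{lem:onescale}
Let $0<\delta\le1$, and let $g_1,\dots,g_n:I^n\to\R^d$ satisfy
\begin{enumerate}
\item[(a)] $g_i(x)=g_j(x)$ whenever $|x_i-x_j|\le\delta$;
\item[(b)] $|g_i(x)|\lesssim\Omega_{\delta,i}(x)$;
\item[(c)] $|g_i(x)-g_i(x')|\lesssim\Omega_{\delta,i}(x)\|x-x'\|/\delta$ if $\|x-x'\|\le\delta$.
\end{enumerate}
Then there is $c:I^n\to\R^{nQ}$ such that the gradient of $y\mapsto c(x)\cdot U(y)$ at $x_i$ is $g_i(x)$ for all $x$ and $i$, and
\begin{equation}
|c(x)|\lesssim\delta^\theta,\qquad |c(x)-c(x')|\lesssim\|x-x'\|^\theta .
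\label{eq:cbounds}
\end{equation}
\end{lemma}

\begin{proof}
Let $L$ be a common H\"older constant of the $\zeta_q$, and fix $0<\varepsilon\le1/4$ with $L(2\varepsilon)^\theta\le\kappa/4$. We first construct $c$ near a reference configuration $\bar x$.

For one of the $n^2$ scales $t=\delta,\varepsilon\delta,\dots,\varepsilon^{n^2-1}\delta$, no distance $|\bar x_i-\bar x_j|$ lies in $(\varepsilon t,t]$. The condition $|\bar x_i-\bar x_j|\le\varepsilon t$ is then an equivalence relation. In each class $S$ choose an index $s$, and choose $d$ indices $q$ given by Lemma~\ref{lem:features} for $\bar x$ and $s$.

Fix $S$ and one of its indices $q$, and let $\|x-\bar x\|\le\varepsilon t$. Then
\[
|\zeta_q(x_j)-\zeta_q(\bar x_s)|\
\begin{cases}
\le\frac14\kappa t^\theta,&j\in S,\\[2pt]
\ge\frac34\kappa|\bar x_j-\bar x_s|^\theta,&j\notin S.
\end{cases}
\]
Let $\Gamma$ be the complex circle with center $\zeta_q(\bar x_s)$ and radius $\kappa t^\theta/2$. It encloses $\zeta_q(x_j)$ exactly when $j\in S$. For $\sigma\in\Gamma$ and every $j$,
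\begin{equation}
|\sigma-\zeta_q(x_j)|\gtrsim(\delta+|\bar x_j-\bar x_s|)^\theta .
\label{eq:factor}
\end{equation}
Put $W(z)=\prod_{j=1}^n(z-\zeta_q(x_j))$, and use Hermite's formula to define
\[
T_{S,q}(z)=\frac1{2\pi\mathrm{i}}\oint_\Gamma\frac{W(\sigma)-W(z)}{\sigma-z}\,\frac{d\sigma}{W(\sigma)} .
\]
This is a real polynomial of degree less than $n$. Its value at $\zeta_q(x_j)$ is $1$ for $j\in S$ and $0$ otherwise.

The first fraction in the integrand is a fixed polynomial in $z$, $\sigma$, and the $\zeta_q(x_j)$. The circle has length $\lesssim\delta^\theta$. By~\eqref{eq:factor}, the coefficients of $T_{S,q}$ are therefore $\lesssim\delta^\theta/\Omega_{\delta,s}(\bar x)$. Moving $x$ by $\tau$ within this neighborhood changes each $\zeta_q(x_j)$ by $\lesssim\tau^\theta$, and each factor of $W(\sigma)$ by a relative amount $\lesssim(\tau/\delta)^\theta$. Thus the coefficients change by $\lesssim\tau^\theta/\Omega_{\delta,s}(\bar x)$.

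Expand $g_s(x)=\sum_q\lambda_{S,q}(x)\omega_q$ in the basis chosen for $S$. The vector field
\[
y\mapsto\sum_S\sum_q\lambda_{S,q}(x)\,T_{S,q}(\zeta_q(y))\,\omega_q
\]
is a linear combination of the $\nabla U_{q,m}$. Let $c(x)$ be its coefficient vector. At $x_j$ with $j\in S$ the field equals $g_s(x)$, which is $g_j(x)$ by (a), because $|x_j-x_s|\le3\varepsilon t\le\delta$. Since $\Omega_{\delta,s}(x)\lesssim\Omega_{\delta,s}(\bar x)$, conditions (b) and (c) show that $c$ has size $\lesssim\delta^\theta$ and changes by $\lesssim\tau^\theta+\delta^\theta\tau/\delta\lesssim\tau^\theta$.

Finally, combine the local solutions by a partition of unity on $I^n$, subordinate to balls of radius $\varepsilon^{n^2}\delta$, with bounded overlap and Lipschitz constants $\lesssim1/\delta$. Convex combinations preserve the interpolation conditions. The weights contribute an additional change $\lesssim\delta^\theta\min(1,\tau/\delta)\le\tau^\theta$, which proves~\eqref{eq:cbounds}.
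\end{proof}

Let $\psi=(\mon_p,U)$. The role of the monomials is to make the data small enough for Lemma~\ref{lem:onescale} at every scale.

\begin{lemma}\label{lem:interp}
For every polynomial $f$ on $\R^d$ there is a permutation-invariant map $a:I^n\to\R^{b(p)+nQ}$, H\"older of every exponent less than $\theta$, such that the gradient of
\[
y\mapsto f(y)-a(x)\cdot\psi(y)
\]
vanishes at $x_1,\dots,x_n$.
\end{lemma}

\begin{proof}
Powers of linear forms span the polynomials. By linearity we may therefore assume that $f(y)=F(\nu\cdot y)$, where $|\nu|=1$ and $F$ is a univariate polynomial. Put $s_i=\nu\cdot x_i$.

\emph{Choice of nodes.} For $1\le m<p$, let $z_m$ be the entry of rank $\lceil m/\theta\rceil$ among $s_1,\dots,s_n$. Each $z_m$ is Lipschitz in $x$. The ranks $u+1,\dots,u+v$ contain $\lceil m/\theta\rceil$ exactly when $\theta u<m\le\theta(u+v)$. If $u+v<n$, there are at least $\theta v-1$ such integers $m$, all less than $p$. If $u+v=n$, there are at least $\theta v$, of which only $m=p$ is excluded. Consequently, for all $i$ and $r\ge0$,
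\[
1+\#\{m:|z_m-s_i|\le r\}\ge\theta\,\#\{j:|s_j-s_i|\le r\}.
\]
For numbers $r_1,\dots,r_N\in[0,r_*]$ and $\delta>0$, the sum $\sum_m\log(\delta+r_m)$ equals
\[
N\log(\delta+r_*)-\int_0^{r_*}\frac{\#\{m:r_m\le r\}}{\delta+r}\,dr .
\]
Apply this to the $p$ numbers $0,|z_1-s_i|,\dots,|z_{p-1}-s_i|$ and to the $n$ numbers $|s_j-s_i|$. Since $p=\theta n$, we obtain
\begin{equation}
\delta\prod_{m=1}^{p-1}(\delta+|z_m-s_i|)\le\prod_{j=1}^n(\delta+|s_j-s_i|)^\theta\le\Omega_{\delta,i}(x).
\label{eq:thin}
\end{equation}

\emph{Polynomial part.} Divide $F''$ by $\prod_m(s-z_m)$, and integrate the remainder twice from $0$. This gives a polynomial $F_x$ of degree at most $p$, without constant term, such that $E_x=F-F_x$ satisfies
\[
E_x''(s)=D_x(s)\prod_{m=1}^{p-1}(s-z_m),
\]
where $D_x$ is the quotient. The coefficients of $F_x$ and $D_x$ are polynomials in the $z_m$, and hence are Lipschitz in $x$. The function $F_x(\nu\cdot y)$ is a linear combination of the entries of $\mon_p(y)$. It remains to interpolate the vectors $E_x'(s_i)\nu$ with $U$.

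\emph{Decomposition into scales.} For $l\ge0$, let $X_l$ be the union of the intervals $[s_j-2^{-l},s_j+2^{-l}]$, and set
\[
s_i^l=s_i-\operatorname{length}\bigl(X_l\cap(-\infty,s_i]\bigr).
\]
Then $|s_i^l-s_i|\le2n\,2^{-l}$, and $s_i^l=s_j^l$ whenever $|s_i-s_j|\le2^{1-l}$. Also, $s_i^l$ is Lipschitz in $x$, uniformly in $l$. We have
\begin{align*}
E_x'(s_i)\nu&=E_x'(s_i^0)\nu+\sum_{l\ge0}g_i^l(x),\\
g_i^l(x)&=\bigl(E_x'(s_i^{l+1})-E_x'(s_i^l)\bigr)\nu .
\end{align*}
The data $E_x'(s_i^0)\nu$ satisfy the hypotheses of Lemma~\ref{lem:onescale} with $\delta=1$.

We claim that the $g_i^l$ satisfy them with $\delta=2^{-l}$. Condition (a) holds by construction. With $s(u)=(1-u)s_i^l+us_i^{l+1}$,
\[
g_i^l(x)=\nu\int_0^1(s_i^{l+1}-s_i^l)\,D_x(s(u))\prod_{m=1}^{p-1}(s(u)-z_m)\,du .
\]
The factors are $\lesssim\delta$, $\lesssim1$, and $\lesssim\delta+|z_m-s_i|$, respectively, so~\eqref{eq:thin} gives (b). Each of these bounds is at least $\delta$, and each factor is uniformly Lipschitz in $x$. Changing one factor at a time gives (c).

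Add the coefficient vectors supplied by Lemma~\ref{lem:onescale}. The series converges uniformly. When $x$ moves by $\tau$, its sum changes by
\[
\lesssim\sum_{l\ge0}\min(2^{-\theta l},\tau^\theta)\lesssim\tau^\theta\log(2+1/\tau).
\]
Together with the coefficients of $F_x(\nu\cdot y)$, this gives a map $a$ with the required regularity and interpolation property. Averaging $a(\pi x)$ over all permutations $\pi$ preserves both.
\end{proof}

The H\"older bounds so far refer to the configuration. A third block transfers them to the latent space with an arbitrarily small loss.

\begin{lemma}\label{lem:reverse}
For $0<\gamma\le1$ there is a $C^1$ map $\chi:I\to\R^N$, with $N\le5nd/\gamma$, such that for all $x,x'\in I^n$,
\[
\Bigl|\sum_i\chi(x_i)-\sum_i\chi(x_i')\Bigr|\gtrsim\dist(x,x')^{1+\gamma}.
\]
\end{lemma}

\begin{proof}
Put $N=\lfloor4nd/\gamma\rfloor+1$. Let $\Lambda\ge0$ be smooth and supported in $[-1,1]^d$, with integer translates that sum to $1$. Write $\Lambda_{j,v}(y)=\Lambda(2^jy-v)$ for $v\in\mathbb Z^d$. With $u_{j,v}$ independent and uniform in $[-1,1]^N$, set
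\[
\chi=\sum_{j\ge1}j^{-2}2^{-j}\sum_vu_{j,v}\Lambda_{j,v}.
\]
The series converges in $C^1$, with a deterministic bound. Let $\Delta(x,x')$ denote the difference of sums in the statement.

Suppose that $\dist(x,x')>r_j$, where $r_j=2\sqrt d\,2^{-j}$. By Hall's marriage theorem, there is a set $S$ of indices such that fewer than $|S|$ entries of $x'$ lie within $r_j$ of $\{x_i:i\in S\}$. Add those bumps $\Lambda_{j,v}$ that are nonzero at some $x_i$ with $i\in S$. There are at most $3^dn$ of them. Their sum takes values in $[0,1]$, equals $1$ at these $x_i$, and is nonzero at fewer than $|S|$ entries of $x'$. Hence some $v$ satisfies
\[
\sum_i\Lambda_{j,v}(x_i)-\sum_i\Lambda_{j,v}(x_i')\ge3^{-d}/n .
\]
Conditioning on all coefficients except $u_{j,v}$ shows that $|\Delta(x,x')|\le\varepsilon$ has probability $\lesssim(j^22^j\varepsilon)^N$ for every $\varepsilon>0$.

Let $0<\eta<1$ and $\varepsilon_j=\eta2^{-(1+\gamma)j}$. The set of pairs with $\dist(x,x')>r_j$ contains an $\varepsilon_j$-net with $\lesssim\varepsilon_j^{-2nd}$ points, and $\Delta$ is uniformly Lipschitz. Thus the probability that $|\Delta|\le\varepsilon_j$ for some $j$ and some such pair is
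\[
\lesssim\eta^{N-2nd}\sum_{j\ge1}j^{2N}2^{-j(\gamma N-2nd(1+\gamma))},
\]
with a constant independent of $\eta$. The series converges, so this is less than $1$ for small $\eta$. Fix an outcome outside this event. For a pair at positive distance, the least $j$ with $\dist(x,x')>r_j$ gives the claim.
\end{proof}

\begin{theorem}\label{thm:homo}
For every $n\ge1$ and $0\le\beta\le1$, there are a $C^1$ map $\phi:I\to\R^H$ with $H\le c_\beta(n)$ and a $C^{1,\beta}$ map $\mathcal R:\R^H\to\R^{b(n)}$ such that
\[
\sum_{i=1}^n\mon_n(x_i)=\mathcal R\Bigl(\sum_{i=1}^n\phi(x_i)\Bigr)\quad\text{for all }x\in I^n.
\]
\end{theorem}

\begin{proof}
The choice $\phi=\mon_n$ gives $H=b(n)$. Now let $\beta n<p<n$, put $\gamma=(\theta-\beta)/2$, and take $\phi=(\mon_p,U,\chi)$. Its dimension is at most~\eqref{eq:cost}. Write $\Phi(x)=\sum_i\phi(x_i)$.

Let $f$ be an entry of $\mon_n$, and take $a$ from Lemma~\ref{lem:interp}. By Lemma~\ref{lem:reverse}, the formulas
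\[
\rho_0(\Phi(x))=\sum_if(x_i),\qquad \rho_1(\Phi(x))=(a(x),0)
\]
define functions on the compact set $\Phi(I^n)$. Since $\beta<\theta<1$, we can choose $\beta'\in(\beta,1)$ with $(1+\gamma)(1+\beta')<1+\theta$. Then also $(1+\gamma)\beta'<\theta$.

Given $x,x'$, relabel so that $\tau=\|x-x'\|=\dist(x,x')$. Put $z=\Phi(x)$ and $z'=\Phi(x')$, so that $\tau^{1+\gamma}\lesssim|z'-z|$. Then
\[
|\rho_1(z')-\rho_1(z)|\lesssim\tau^{(1+\gamma)\beta'}\lesssim|z'-z|^{\beta'}.
\]
The function $e=f-a(x)\cdot\psi$ is bounded in $C^{1,\theta}$ uniformly in $x$, and its gradient vanishes at every $x_i$. Therefore
\begin{align*}
&|\rho_0(z')-\rho_0(z)-\rho_1(z)\cdot(z'-z)|\\
&\qquad=\Bigl|\sum_i\bigl(e(x_i')-e(x_i)\bigr)\Bigr|\lesssim\tau^{1+\theta}\lesssim|z'-z|^{1+\beta'}.
\end{align*}
These are the conditions~\eqref{eq:whitney} with exponent $\beta'$. The resulting extensions, one for each $f$, form $\mathcal R$.
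\end{proof}

\subsection{Heterogeneous $K$-Group Representation}\begin{theorem}\label{thm:upper}
For every $0\le\beta\le1$ there are $C^1$ encoders $\phi_1,\dots,\phi_K:I\to\R^H$, with $H\le\sum_kc_\beta(M_k)$, for which the following hold.
\begin{enumerate}
\item[(i)] A function $h$ is continuous and invariant if and only if it has the form~\eqref{eq:model} with a continuous decoder.
\item[(ii)] If $h$ is smooth and invariant, the decoder can be chosen in $C^{1,\beta}(\R^H)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:homo} to each type, and give the types disjoint blocks of coordinates as in~\cite{shi}. Let $\Phi(x)$ be the double sum in~\eqref{eq:model}. Then $P=\mathcal R\circ\Phi$ for a $C^{1,\beta}$ map $\mathcal R$. By~\eqref{eq:schwarz}, the decoder $\rho=G\circ\mathcal R$ proves (ii).

For (i), note that $\Phi(x)$ determines $P(x)$, and hence the orbit of $x$. Thus $\Phi$ is a homeomorphism from the compact orbit space onto its image. A continuous invariant $h$ defines a continuous function on this image, which extends to $\R^H$ by Tietze's theorem. The converse is immediate.
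\end{proof}

For $d=1$ we have $c_\beta(M_k)\le M_k$, so part (i) contains~\cite[Theorem~4]{shi}.

\section{Lower Bounds on the Latent Dimension}

We now show that the monomial block is necessary. We first study a collision within one type, and then compare many collisions.

\subsection{Homogeneous Collisions}

\begin{lemma}\label{lem:collision}
Let $\xi:I\to\R^N$ be Lipschitz, and let $F\in C^1(\R^N)$ satisfy $F(\sum_{i=1}^n\xi(x_i))=0$ for all $x\in I^n$. For an interior point $t$ of $I$, put
\[
e(y)=\nabla F(n\xi(t))\cdot(\xi(y)-\xi(t)).
\]
\begin{enumerate}
\item[(i)] If $F\in C^{1,\beta}$ with $0<\beta\le1$, then $e(y)=O(|y-t|^{1+\beta n})$.
\item[(ii)] If $\xi\in C^n$, then $e(y)=o(|y-t|^n)$ as $y\to t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a(x)=\nabla F(\sum_i\xi(x_i))$. Let $E$ be the set of interior points $y\ne t$ at which $\xi$ is differentiable. By Rademacher's theorem, $E$ has full measure in $I$. Differentiating the hypothesis in one variable gives
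\begin{equation}
a(x)^\top D\xi(y)=0\quad\text{if $y\in E$ is an entry of $x$}.
\label{eq:first}
\end{equation}

For (i), let $\mathcal V_j$ be the space of vectors $v\in\R^N$ for which
\[
\|v\|_j=\sup_{y\in E}\frac{|v^\top D\xi(y)|}{|y-t|^{\beta j}}<\infty .
\]
This is a seminorm on a finite-dimensional space, so $\|v\|_j\le C_j|v|$ on $\mathcal V_j$, where $C_j$ may depend on $t$. We claim that $a(x)\in\mathcal V_j$ whenever at least $j$ entries of $x$ equal $t$. For $j=0$ this holds because $D\xi$ is bounded.

Assume the claim for $j$, and let $x$ have at least $j+1$ entries equal to $t$. Replace one of them by $y\in E$ to obtain $x'$. Both $a(x)$ and $a(x')$ lie in $\mathcal V_j$, so~\eqref{eq:first} gives
\begin{equation}
\begin{aligned}
|a(x)^\top D\xi(y)|&=|(a(x)-a(x'))^\top D\xi(y)|\\
&\le C_j\,|a(x)-a(x')|\,|y-t|^{\beta j}.
\end{aligned}
\label{eq:step}
\end{equation}
Since $|a(x)-a(x')|\lesssim|y-t|^\beta$, the claim follows for $j+1$. The case $j=n$ says that $|\nabla e(y)|=O(|y-t|^{\beta n})$ almost everywhere. As $e$ is Lipschitz and $e(t)=0$, this proves (i).

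For (ii), define $\mathcal V_j$ with $\beta=1$. By continuity of $a$, the bound~\eqref{eq:step} is $o(|y-t|^j)$. For $j\le n-2$, Taylor's theorem for $D\xi\in C^{n-1}$ improves this to $O(|y-t|^{j+1})$, so the induction continues. The last step gives $\nabla e(y)=o(|y-t|^{n-1})$, and we integrate.
\end{proof}

\subsection{Heterogeneous $K$-Group Lower Bound}

Put $n_k=M_k$ if $K\ge2$, and $n_1=M_1-1$ if $K=1$. In the latter case the remaining neighbor takes the place of a second type.

\begin{theorem}\label{thm:lower}
Let $\ell\ge2B^4$. For Lebesgue-almost every polynomial $G$ of degree at most $\ell$ on $\R^B$, every representation~\eqref{eq:model} of the invariant polynomial $h=G\circ P$ has the following properties.
\begin{enumerate}
\item[(i)] If the encoders are Lipschitz and $\rho\in C^{1,\beta}$ with $0<\beta\le1$, then $H\ge\sum_kb(\lceil\beta n_k\rceil)$.
\item[(ii)] If $\phi_k\in C^{M_k}$ for all $k$ and $\rho\in C^1$, then $H\ge\sum_kb(n_k)$.
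\end{enumerate}
\end{theorem}

\begin{proof}
The case $K=M_1=1$ is trivial, and we exclude it. Put $p_k=\lceil\beta n_k\rceil$ in (i) and $p_k=n_k$ in (ii). Let $B'=\sum_kb(p_k)\le B$. Only finitely many choices of $(p_k)$ and $H<B'$ arise. It suffices to show that each choice is possible only for a null set of $G$.

Fix $2N$ distinct interior points $t_1,\dots,t_N,t'_1,\dots,t'_N$ of $I$, where $N=B^2$. Let $x^{uv}$ be the configuration with $n_1$ neighbors of type $1$ at $t_u$ and all remaining neighbors at $t'_v$. Write $t_k^{uv}=t_u$ for $k=1$, and $t_k^{uv}=t'_v$ for $k>1$. The $N^2$ points $P^{uv}=P(x^{uv})$ are distinct, because $P$ separates orbits.

Consider a representation of $h$. For an interior point $t$, take the vectors $a\in\R^H$ for which $a\cdot\phi_k(y)$ equals a polynomial of degree at most $p_k$ in $y-t$, up to $o(|y-t|^{p_k})$. They form a subspace. The polynomial is unique, and its $b(p_k)$ nonconstant coefficients are linear in $a$. Extend this linear map arbitrarily to
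\[
A_k(t):\R^H\to\R^{b(p_k)}.
\]
Let $J_k(t):\R^{b(M_k)}\to\R^{b(p_k)}$ be the corresponding map for $\mon_{M_k}$ in place of $\phi_k$. It is onto, since $p_k\le M_k$, and it does not depend on $G$ or on the representation.

Let $a^{uv}$ be the gradient of $\rho$ at the pooled vector of $x^{uv}$, and let $\nabla_kG$ be the block of $\nabla G$ belonging to type $k$. Let the $n_k$ neighbors of type $k$ at $t_k^{uv}$ vary, and freeze all others. Lemma~\ref{lem:collision} applies to $\xi=(\phi_k,\mon_{M_k})$, with $F$ the difference of $\rho$ and $G$ after the frozen contributions are inserted. In case (i) we have $p_k<1+\beta n_k$. Thus in both cases the function
\[
a^{uv}\cdot\phi_k(y)-\nabla_kG(P^{uv})\cdot\mon_{M_k}(y)
\]
is constant up to $o(|y-t_k^{uv}|^{p_k})$. Hence
\begin{equation}
J_k(t_k^{uv})\,\nabla_kG(P^{uv})=A_k(t_k^{uv})\,a^{uv}\quad\text{for all }k,u,v.
\label{eq:table}
\end{equation}

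The left sides of~\eqref{eq:table} define a linear map from the polynomials $G$ to $\R^{N^2B'}$. This map is onto. Indeed, for $\lambda\in\R^B$ the polynomial
\[
z\mapsto\lambda\cdot(z-P^{uv})\prod_{(u',v')\ne(u,v)}\frac{|z-P^{u'v'}|^2}{|P^{uv}-P^{u'v'}|^2}
\]
has degree less than $2N^2\le\ell$, gradient $\lambda$ at $P^{uv}$, and zero gradient at the other points.

The right sides of~\eqref{eq:table} are polynomial in the entries of $N^2$ vectors $a^{uv}$ and of only $N$ matrices for each type. If $H<B'$, the number of these parameters is
\[
N^2H+NB'H<N^2(H+1)\le N^2B'.
\]
The right sides therefore lie in a fixed null subset of $\R^{N^2B'}$. Its preimage under a surjective linear map is null.
\end{proof}

\section{The Least Latent Dimension}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give, for all $0\le\beta\le1$,
\begin{equation}
\sum_{k=1}^Kb(\lceil\beta n_k\rceil)\le H_\beta\le\sum_{k=1}^Kc_\beta(M_k).
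\label{eq:main}
\end{equation}

\begin{corollary}\label{cor:main}
The least latent dimension has the following properties.
\begin{enumerate}
\item[(i)] If $K\ge2$ and $\beta>1-1/\max_kM_k$, then $H_\beta=B$. For $K\ge2$ and $2\le r\le\infty$, the least dimension with $C^r$ encoders and decoders is also $B$.
\item[(ii)] $H_0\le12d\sum_kM_k^3$, and this bound holds with $C^1$ encoders that do not depend on the target.
\item[(iii)] For fixed $d\ge3$ and $0\le\beta\le1$, and for any $K\ge1$,
\[
H_\beta/B\to\beta^d\quad\text{as }\min_kM_k\to\infty .
\]
\item[(iv)] Fix $K\ge2$, the $M_k$, and $\beta$, with no $\beta M_k$ an integer. Then, as $d\to\infty$,
\[
H_\beta=\sum_kb(\lceil\beta M_k\rceil)+O(d).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), $\lceil\beta M_k\rceil=M_k$, so both sides of~\eqref{eq:main} equal $B$. A $C^r$ representation is admissible for $\beta=1$, and~\eqref{eq:schwarz} attains $B$ with $C^\infty$ maps.

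For (ii), $c_0(1)=d$. For $n\ge2$, the choice $p=1$ in~\eqref{eq:cost} gives $c_0(n)\le d+6n^3d+10n^2d\le12n^3d$.

For (iii), first let $0<\beta<1$. For large $n$, the choice $p=\lceil\beta n\rceil+1$ gives $c_\beta(n)\le b(p)+O(n^2)$. Since $b(p)=p^d/d!+O(p^{d-1})$ and $d\ge3$, the $k$th term on either side of~\eqref{eq:main} is $(\beta^d+O(1/M_k))\,b(M_k)$. The cases $\beta=0,1$ follow because $H_\beta$ is nondecreasing in $\beta$ and lies in $[0,B]$.

For (iv), use $p=\lceil\beta M_k\rceil$ in~\eqref{eq:cost} if this is less than $M_k$, and use $b(M_k)$ otherwise.
\end{proof}

\begin{example}[two neighbors of each type]
Let $K\ge2$ and $M_k=2$ for all $k$. For $\beta>1/2$ the least latent dimension is exactly $Kd(d+3)/2$. For $\beta<1/2$ it is at most $Kd\,(49+40/(1-2\beta))$. Thus its growth in $d$ changes from linear to quadratic at $\beta=1/2$.
\end{example}

We note three further properties of these representations.
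\begin{itemize}
\item \textbf{Vector outputs.} The encoders of Theorem~\ref{thm:upper} do not depend on $h$. All components of a force or torque can therefore share them at no extra cost.

\item \textbf{Fewer neighbors.} The same dimension serves all configurations with at most $M_k$ neighbors of type $k$. Padding with copies of a fixed state changes the pooled vector and $P$ by constants, so each vector of counts has a decoder. Add $C\prod_{l<k}(M_l+1)$ to the first coordinate of $\phi_k$. For large $C$, different vectors of counts then have disjoint compact images, and smooth cutoffs merge their decoders into one.

\item \textbf{Rough encoders are necessary.} For $K\ge2$, Theorem~\ref{thm:lower}(ii) shows that smooth encoders need all $B$ coordinates even for a $C^1$ decoder. Any saving requires encoders of limited smoothness, such as the blocks $U$ and $\chi$.
\end{itemize}

\section{Conclusion}

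We extended the representation theorem for heterogeneous deep sets to differentiable maps of vector states and determined the cost of doing so. With Lipschitz encoders, the H\"older exponent $\beta$ of the decoder's gradient fixes the degree $\beta M_k$ up to which monomials must be accounted for. This gives a cubic bound for $C^1$ representations, the exact value $B$ for $C^2$ representations with $K\ge2$, and the limit $\beta^d$ in between for $d\ge3$.

These results concern exact representation and do not rule out accurate approximation with fewer coordinates. We have not determined the limit for $d=2$ and $\beta<1$, the order of growth of $H_0$ in the group sizes, or the exact value for a single type, where our lower bound loses one neighbor.

\end{document}
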